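\documentclass[]{elsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\PP{\mathbb{P}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\B{\mathcal{B}}
\def\dv{\mathop{\rm div}\nolimits}
\def\Hom{\mathop{\rm Hom}\nolimits}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\textit{Proof:}\ }{$~\Box$}

\begin{document}
\begin{frontmatter}

\title{Algebraic inversion of the Markov moment problem in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth bounded sublevel set of a polynomial of degree $d\geq3$ in $n\geq2$
variables is determined by its moments of order at most $d$. We prove that for
almost every such set (assuming, when $d\leq n$, a single non-degenerate
critical point inside it) no finite procedure made of arithmetic operations and
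eigenvalue computations recovers the polynomial from moments of order less than
an explicit $N_0\sim(1+n^{-1/n})d$. If $n=2$ or $d\geq3n^2$ the bound is exact:
the moments of order less than $N_0$ are algebraically independent, and at
order $N_0$ one linear system recovers almost every set.
\end{abstract}
\begin{keyword}
Inverse problems, Markov's moment problem, shape from moments, monodromy.
\MSC{44A60, 65J22, 14D05}
\end{keyword}
\end{frontmatter}

\section*{R\'esum\'e}

Nous minorons l'ordre des moments n\'ecessaires pour reconstruire
alg\'ebriquement un ensemble de sous-niveau g\'en\'erique, lisse et born\'e, de
degr\'e $d\geq3$ en dimension $n\geq2$ (contenant un seul point critique, non
d\'eg\'en\'er\'e, si $d\leq n$). La borne est atteinte si $n=2$ ou $d\geq3n^2$.

\section*{Version fran\c{c}aise abr\'eg\'ee}

Sur la droite, l'algorithme de \cite{GR1} retrouve $d$ points de saut \`a partir
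de $d$ moments par un calcul de valeurs propres. En plusieurs variables, la
formule de Stokes fournit le syst\`eme lin\'eaire (\ref{matrix}), qui utilise des
moments d'ordre plus \'elev\'e. Un argument de monodromie (Lemmes \ref{orbit} et
\ref{dense}) montre que, pour presque tout ensemble de la classe ci-dessus,
aucune proc\'edure alg\'ebrique ne r\'eussit tant que ce syst\`eme est
sous-d\'etermin\'e. Nous \'etudions ensuite son rang g\'en\'erique. Le
Th\'eor\`eme \ref{main} r\'eunit les deux r\'esultats.

\section{Introduction}

Our subject is the extent to which the direct inversion of Markov's moment
problem survives in more than one variable; see \cite{KN} for the classical
theory. On the line, the unknown is a union of intervals whose endpoints are the
roots of a polynomial of even degree $d$. Gosse and Runborg \cite{GR1,GR2}
compute these roots from the first $d$ moments, by two triangular systems and
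two generalized eigenvalue problems. Prony's linear method needs about twice as
many moments. The saving comes from Newton's relations, which are non-linear.

The problem in several variables is as follows. Fix $n\geq2$, $d\geq3$ and a
bounded open set $X\subset\R^n$. A \emph{family} is a non-empty connected open
subset $\U$ of the space of real polynomials of degree at most $d$ such that, for
each $p\in\U$,
\begin{enumerate}
\item $p>0$ on $\partial X$, and $\Omega_p:=\{x\in X:\ p(x)<0\}$ is not empty,
\item $\nabla p\neq0$ on $X\cap\{p=0\}$,
\item if $d\leq n$, then $p$ has only one critical point in $\Omega_p$, and it is
non-degenerate.
\end{enumerate}
The last condition is void in the plane. When $d>n$ the set $\Omega_p$ may have
holes and several components. Given the moments of \emph{order} at most $N$,
\begin{equation}\label{moments}
 m_\alpha(p)=\int_{\Omega_p}x^\alpha\,dx,\qquad |\alpha|\leq N,
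\end{equation}
we want to find $p$ up to a factor. The $m_\alpha$ are real analytic on $\U$.

Uniqueness holds already for $N=d$. Indeed, if a density $0\leq f\leq1$ on $X$ has
these moments, the non-negative function $p\,(f-1_{\Omega_p})$ has integral zero.
Gustafsson, He, Milanfar and Putinar \cite{GHMP} pointed out that no constructive
passage from these moments to $p$ was known. They gave a reconstruction algorithm
for the special class of planar quadrature domains, through a two-dimensional
version of the exponential transform that underlies \cite{GR1}. Lasserre and
Putinar \cite{LP} recover a general algebraic boundary from a linear system with
$N=3d$, and with $N=2d$ if the set is convex. Fatemi, Amini and Vetterli
\cite{FAV} prove recovery in the plane from a related system with about eight
times more equations than unknowns. They report that a nearly square subsystem
works in experiments, and leave this unproved \cite[Remark 3]{FAV}. None of these
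results excludes a non-linear algorithm with $N=d$, like the one on the line.

Let $s_j=\binom{n+j}{n}$. The equations of \cite{LP,FAV} come from Stokes' formula.
Truncating them by total degree gives the following algorithm, which uses the
order $N=d+k-1$.
\begin{enumerate}
\item Form the $ns_k\times s_d$ matrix $M_k$ with entries
\begin{equation}\label{matrix}
 (M_k)_{(i,\beta),\alpha}=(\alpha_i+\beta_i)\,m_{\alpha+\beta-e_i},
 \qquad 1\leq i\leq n,\quad|\beta|\leq k,\quad|\alpha|\leq d,
\end{equation}
an entry being zero if $\alpha_i+\beta_i=0$.
\item Compute its kernel. It contains the coefficient vector of $p$, because
$\int_{\Omega_p}\partial_i(x^\beta p)\,dx=0$.
\item If the kernel is a line, return a generator.
\end{enumerate}
There are enough equations only from the order
\begin{equation}\label{threshold}
 N_0=d+k_0-1,\qquad k_0=\min\{k:\ ns_k\geq s_d-1\}.
\end{equation}
Since $ns_1<s_3-1$ and $ns_{d-1}\geq s_d$, we have $2\leq k_0\leq d-1$, so that
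$d<N_0\leq2d-2$. For fixed $n$, $N_0=(1+n^{-1/n})d+O(1)$. In the plane the values are
$$
\begin{array}{c|ccccccccc}
 d&3&4&5&6&7&8&9&10&100\\ \hline
 N_0&4&6&7&9&11&13&14&16&170
\end{array}
$$

We prove that this count limits non-linear methods too. Call a procedure
\emph{algebraic} if it starts from the moments and from fixed constants, and
performs finitely many arithmetic operations, comparisons and extractions of
roots of polynomials. This includes eigenvalue computations, and hence the
algorithms of \cite{GR1,GR2}. Everything such a procedure computes is algebraic
over the field generated by the moments and the constants. Theorem \ref{main}
shows that each algebraic procedure fails for almost every $p\in\U$ when $N<N_0$.
It also shows that, if $n=2$ or $d\geq3n^2$, the algorithm above succeeds for
almost every $p$ with $N=N_0$, while the moments of lower order satisfy no
polynomial relation at all. For example, a plane quartic depends on $14$
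parameters, yet its $21$ moments of order at most $5$ are algebraically
independent.

Our upper bounds are generic, whereas those of \cite{LP,FAV} apply to individual
sets. Iterative methods and conditioning are not considered. The next section
contains the proofs.

\section{Analysis of the relations between moments}

Three classical results will be used. Let $P_j$ be the space of complex
polynomials of degree at most $j$ in $n$ variables, so that $\dim P_j=s_j$. Let
$\B\subset P_d$ be the Zariski open set of those $p$ which define a smooth
projective hypersurface $\bar F_p$ of degree $d$, transversal to the hyperplane at
infinity. Such a $p$ is irreducible. Put $F_p=\bar F_p\cap\C^n$. The spaces
$H_p=H_{n-1}(F_p;\C)$ have dimension $(d-1)^n$ and form a local system on the
connected set $\B$. We write $R_p$ for the radical of the intersection form
$\langle\cdot,\cdot\rangle$ on $H_p$. A \emph{vanishing cycle} is the class of a
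sphere which, along some path in $\B$, shrinks to a node in $\C^n$.

\begin{proposition}[Picard--Lefschetz theory]\label{PL}
Let $p\in\B$.
\begin{enumerate}
\item[(a)] The map $H_p\to H_{n-1}(\bar F_p;\C)$ has kernel $R_p$. Its image is
the primitive homology, which is non-zero.
\item[(b)] The vanishing cycles $\delta$ span $H_p$ and form one monodromy orbit up
to sign. The monodromy of the loop associated with $\delta$ is
$T_\delta\gamma=\gamma\pm\langle\gamma,\delta\rangle\delta$.
\item[(c)] Let $\Gamma$ be the group generated by the $T_\delta$. Its image in
$GL(H_p/R_p)$ is Zariski dense in the symplectic group if $n$ is even, and in the
orthogonal group if $n$ is odd and $(n,d)\neq(3,3)$. If $(n,d)=(3,3)$, the image is
the Weyl group of $E_6$ in its reflection representation, and $\dim R_p=2$.
\end{enumerate}
\end{proposition}
For (a) and (b) see \cite{AGV,Dimca}. The nodes of a generic pencil all lie in
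$\C^n$, so the image in (c) is the monodromy group of the family of all smooth
projective hypersurfaces of degree $d$. That group is described in
\cite[\S4.4]{Deligne} and \cite{Beauville}.

For $\gamma\in H_p$ and a polynomial $f$, set
$$
 L_{p,\gamma}(f)=\int_\gamma\omega,\qquad d\omega=f\,dx_1\wedge\cdots\wedge dx_n,
$$
where $\omega$ is a polynomial form. The value does not depend on the choice of
$\omega$, and it is holomorphic in $p$ when $\gamma$ is transported continuously.
The second result concerns the Fermat hypersurface \cite{Pham}.

\begin{proposition}\label{fermat}
Let $\phi=x_1^d+\cdots+x_n^d-1$, $A=\{0,\ldots,d-2\}^n$ and $\zeta=e^{2\pi i/d}$. The
linear forms $\gamma\mapsto L_{\phi,\gamma}(x^\alpha)$, $\alpha\in A$, are a basis of
$H_\phi^*$. The map $x\mapsto\zeta x$ acts trivially on $R_\phi$.
\end{proposition}
Indeed, these forms are non-zero on Pham's cycle, and they belong to distinct
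characters of the group multiplying the coordinates by $d$-th roots of unity.
The classes in $R_\phi$ are tubes around cycles at infinity, and $x\mapsto\zeta x$
fixes the hyperplane at infinity pointwise.

The third result is the usual description of tangents to a determinantal variety.

\begin{proposition}\label{tangent}
Let $b_L(q,V)$ be a bilinear form on a product of finite-dimensional spaces,
depending linearly on a vector $L$. Let $L$ be a smooth point of an irreducible
variety $Z$ at which the rank of $b_L$ is maximal on $Z$. If $b_L(q,\cdot)=0$ and
$b_L(\cdot,V)=0$, then $b_{L'}(q,V)=0$ for every $L'$ tangent to $Z$ at $L$.
\end{proposition}
To see this, follow a curve $L_t$ in $Z$. The rank is locally constant, so $q$
extends to an analytic $q_t$ with $b_{L_t}(q_t,\cdot)=0$. Then differentiate
$b_{L_t}(q_t,V)=0$.

\subsection{Reformulation in terms of vector fields}

From now on $k\geq1$ and $N=d+k-1$. We identify the moments (\ref{moments}) with
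the functional $L_p\in P_N^*$ of integration over $\Omega_p$. Let $\V_k=(P_k)^n$ be
the space of vector fields of degree at most $k$. For $q\in P_d$ and $L\in P_N^*$ put
$$
 b_L(q,V)=L(\dv(qV)),\qquad S_q=\{\dv(qV):\ V\in\V_k\}\subset P_N .
$$
Denote by $K_L\subset P_d$ and $W_L\subset\V_k$ the two kernels of $b_L$ on
$P_d\times\V_k$. Then $q\in K_L$ means $L\in S_q^\perp$. For $L=L_p$ the matrix of
$b_L$ is $M_k$, and $p\in K_L$. Finally, let $\mu$ be the number of $\alpha\in A$
with $|\alpha|\leq N$.

\begin{lemma}\label{stokes}
Let $p\in\B$.
\begin{enumerate}
\item[(a)] We have $\dim S_p^\perp\leq\mu$. The monomials $x^\alpha$ with
$\alpha\in A$, $|\alpha|\leq N$, span $P_N/S_\phi$.
\item[(b)] If $V\neq0$ has degree $j\leq d-2$, then $\dv(pV)$ has degree exactly
$d+j-1$, and $p$ does not divide $V\cdot\nabla p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be the leading form of $p$. If $V$ is homogeneous of degree $j$, Euler's
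identity gives
$$
 \dv(hV)=\tilde V\cdot\nabla h,\qquad \tilde V=V+d^{-1}(\dv V)\,x .
$$
The map $V\mapsto\tilde V$ is bijective, since $\dv\tilde V=(1+(n+j-1)/d)\dv V$. Hence
every non-zero form of degree at most $N$ in the ideal
$J=(\partial_1h,\ldots,\partial_nh)$ is the leading form of an element of $S_p$. The
$\partial_ih$ are a regular sequence of forms of degree $d-1$. So $J$ has the Hilbert
function of $(x_1^{d-1},\ldots,x_n^{d-1})$, and equals this ideal for $p=\phi$. This
gives (a). A regular sequence of degree $d-1$ has no non-zero syzygy with
coefficients of degree at most $d-2$, which gives the first claim of (b).

Suppose that $V\cdot\nabla p=ap$. Homogenize $V$, $a$, $p$ to degrees $j$, $j-1$, $d$
with a variable $x_0$. Then
$$
 \sum_{i=1}^n\hat V_i\,\partial_i\hat p-\frac{\hat a}{d}\sum_{i=0}^nx_i\,\partial_i\hat p=0 .
$$
The $n+1$ derivatives of $\hat p$ are also a regular sequence, so this syzygy is
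zero. Its coefficient of $\partial_0\hat p$ gives $\hat a=0$, and then $V=0$.
\end{proof}

Over the Zariski open subset of $\B$ where $\dim S_p$ is maximal, the pairs $(p,L)$
with $L\in S_p^\perp$ form a vector bundle. Let $I_k\subset P_d\times P_N^*$ be its
Zariski closure. It is irreducible. By continuity it contains $(p,L_p)$ for every
$p$ in every family. If $k\leq d-2$, Lemma \ref{stokes}(b) gives $\dim S_p=ns_k$ on
all of $\B$, so
\begin{equation}\label{dimI}
 \dim I_k=s_d+s_N-ns_k .
\end{equation}

\subsection{Why Stokes' formula gives all the relations}

We show that, apart from the case of cubic surfaces, true moments are Zariski
dense in $I_k$ in the range that we need. The use of monodromy to prove that
volumes are transcendental goes back to Newton, and was developed by Arnold and
Vassiliev \cite{Vassiliev}. The next lemma is a weak form of known results on
vanishing lattices \cite{Ebeling,Janssen}; we include the short proof.

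\begin{lemma}\label{orbit}
Let $p\in\B$ and $\gamma\in H_p\setminus R_p$. The Zariski closure of $\Gamma\gamma$
contains $\gamma+R_p$. It equals $H_p$ if $n$ is even. It equals the quadric
$\{\gamma':\langle\gamma',\gamma'\rangle=\langle\gamma,\gamma\rangle\}$ if $n$ is odd
and $(n,d)\neq(3,3)$.
\end{lemma}
\begin{proof}
We drop the index $p$. Let $G$ be the Zariski closure of $\Gamma$. It fixes $R$
pointwise. By Proposition \ref{PL}(c), its image in $GL(H/R)$ is reductive and acts
irreducibly. The kernel $G_u$ of $G\to GL(H/R)$ is a closed subgroup of the vector
group $1+\Hom(H/R,R)$, hence a linear subspace, and it is stable under conjugation
by $G$. By irreducibility, $G_u=1+\Hom(H/R,R')$ for a subspace $R'\subset R$.

The action on $H/R'$ factors through the reductive group $G/G_u$. Thus
$H/R'=R/R'\oplus H'$ with $H'$ invariant. By Proposition \ref{PL}(a,b), no vanishing
cycle $\delta$ lies in $R$. So $\delta$ is in the image of $T_\delta-1$, and its class
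modulo $R'$ lies in $H'$. The vanishing cycles span $H$, and therefore $R'=R$.

It follows that $G\gamma$ is the full preimage of the orbit of $\gamma$ in $H/R$.
The symplectic group is transitive on non-zero vectors, and the orthogonal group
is transitive on non-zero vectors of a given square. This gives the result.
\end{proof}

\begin{lemma}\label{dense}
Let $\U$ be a family and let $Y_k$ be the Zariski closure of
$\{(p,L_p):p\in\U\}$ in $P_d\times P_N^*$. If $n$ is even, or if $k\leq d-2$ and
$(n,d)\neq(3,3)$, then $Y_k=I_k$. If $(n,d)=(3,3)$, then $\dim Y_1\geq s_3+2$.
\end{lemma}
\begin{proof}
Choose $p_0\in\U\cap\B$ with non-degenerate critical points and distinct critical
values. Let $\gamma_0$ be the class of the oriented boundary of $\Omega_{p_0}$. We
claim that $\gamma_0\notin R_{p_0}$.

If $d>n$, the residue of $dx_1\wedge\cdots\wedge dx_n/p_0$ is a holomorphic form on
$\bar F_{p_0}$. Its integral over $\gamma_0$ is
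$\int_{\partial\Omega_{p_0}}|\nabla p_0|^{-1}d\sigma>0$, and Proposition \ref{PL}(a)
gives the claim. If $d\leq n$, the sets $X\cap\{p_0=t\}$ are spheres which shrink to
the non-degenerate minimum as $t$ decreases from $0$. They stay away from the other
critical points of $p_0$, so small complex detours of $t$ around the other critical
values do not affect them. Thus $\gamma_0$ is a vanishing cycle, and the claim
holds again.

Let $\Phi$ be a polynomial vanishing on $Y_k$, and let $\gamma(p)$ be the transport of
$\gamma_0$. For real $p$ near $p_0$ we have $L_{p,\gamma(p)}=L_p$ on $P_N$. So the
holomorphic function $\Phi(p,L_{p,\gamma(p)})$ vanishes near $p_0$, and also after
continuation along any path in $\B$. Consider the linear maps
$$
 \lambda_p:H_p\to S_p^\perp,\qquad\lambda_p(\gamma)=L_{p,\gamma}|_{P_N}.
$$
We have shown that for every $p\in\B$,
\begin{equation}\label{fibre}
 \{p\}\times\lambda_p(O_p)\subset Y_k,
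\end{equation}
where $O_p$ is one of the orbit closures of Lemma \ref{orbit}. By Proposition
\ref{fermat}, $\lambda_p$ has rank at least $\mu$ at $p=\phi$, hence in a neighbourhood
of $\phi$. By Lemma \ref{stokes}(a) it is onto there, with rank exactly $\mu$.

If $n$ is even, (\ref{fibre}) now shows that $Y_k$ contains $\{p\}\times S_p^\perp$
for all $p$ near $\phi$. Since $Y_k\subset I_k$ and $I_k$ is irreducible, $Y_k=I_k$.

Let $n$ be odd, $(n,d)\neq(3,3)$ and $k\leq d-2$, so that $N\leq2d-3$. There is an
$\alpha\in A$ with $|\alpha|>N$ such that $d$ does not divide $|\alpha|+n$. For
$(n,d)=(3,4)$ take $\alpha=(2,2,2)$. In the other cases $n(d-2)\geq2d-1$, and one of
the values $|\alpha|=2d-2$, $2d-1$ will do. Let $\gamma_\alpha\in H_\phi$ be the
corresponding vector of the basis dual to that of Proposition \ref{fermat}. By Lemma
\ref{stokes}(a), $\lambda_\phi(\gamma_\alpha)=0$. The map $x\mapsto\zeta x$ multiplies
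$\gamma_\alpha$ by $\zeta^{|\alpha|+n}\neq1$, so $\gamma_\alpha\notin R_\phi$.

As the rank of $\lambda_p$ is constant near $\phi$, there is an
$e\in\ker\lambda_p\setminus R_p$ for every $p$ close to $\phi$. Each line $\gamma+\C e$
with $\langle\gamma,e\rangle\neq0$ meets the quadric $O_p$. Hence $\lambda_p(O_p)$ is
dense in $S_p^\perp$, and $Y_k=I_k$ as before.

Finally, if $(n,d)=(3,3)$ and $k=1$, then $\mu=8=\dim H_p$. So $\lambda_p$ is injective
near $\phi$, and by (\ref{fibre}) the fibres of $Y_1$ there have dimension at least
$\dim R_p=2$.
\end{proof}

\subsection{The rank of the linear system}

Lemma \ref{dense} reduces the generic rank of $M_k$ to that of $b_L$ on $I_k$. We will
see that a loss of rank would produce many solutions of $\dv(qV)=0$, so we first
bound their number. Let
$$
 \Sigma_k=\{([q],[V])\in\PP(P_d)\times\PP(\V_k):\ \dv(qV)=0\},
$$
and consider the inequality
\begin{equation}\label{star}
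 ns_k-s_{k-1}\leq s_{d-1}-2 .
\end{equation}

\begin{lemma}\label{multipliers}
Let $1\leq k\leq d-2$. If $n=2$, or if (\ref{star}) holds, then
$\dim\Sigma_k\leq s_d-4$.
\end{lemma}
\begin{proof}
For $V\neq0$ let $\kappa(V)$ be the dimension of $\{q\in P_d:\dv(qV)=0\}$. Choose an
affine hyperplane $\{\ell=0\}$ on which $V\cdot\nabla\ell$ is not identically zero. If
$q=\ell^jq_1$ with $j\geq1$ and $\ell\nmid q_1$, then
$$
 \dv(qV)\equiv j\ell^{j-1}q_1\,V\cdot\nabla\ell\not\equiv0\pmod{\ell^j}.
$$
So a solution $q$ is determined by its restriction to the hyperplane, and
$\kappa(V)\leq s_d-s_{d-1}$.

The radial fields $gx$, $g\in P_{k-1}$, form a subspace of $\V_k$ of dimension
$s_{k-1}$. If $g$ and $q$ are non-zero, then $\dv(qgx)=(x\cdot\nabla+n)(qg)\neq0$. Thus
the closed set $\{\kappa\geq1\}\subset\PP(\V_k)$ misses this subspace, and has
dimension at most $ns_k-s_{k-1}-1$. Consequently
\begin{equation}\label{crude}
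 \dim\Sigma_k\leq(ns_k-s_{k-1}-1)+(s_d-s_{d-1}-1),
\end{equation}
which is at most $s_d-4$ under (\ref{star}).

If $n=2$, then $2s_k-s_{k-1}=s_{k+1}-1\leq s_{d-1}-1$, so we must gain one unit in
(\ref{crude}). Where $\kappa\leq d$ it is gained in the second bracket, which equals
$d$. To gain it in the first bracket on the closed set $\{\kappa=d+1\}$, it suffices to
show that this set misses the span of the radial fields and $(x_1,-x_2)$.

Let $V=(x_1,-x_2)+gx$ and $c=g(0)$. The lowest homogeneous part of a solution $q$ solves
the equation for the linear part of $V$. It is therefore a combination of monomials
$x_1^ax_2^b$ with
$$
 (c+1)(a+1)+(c-1)(b+1)=0 .
$$
The points $(a+1,b+1)$ lie on one ray in the open quadrant, so the degrees of two such
monomials differ by at least $2$. Hence $\kappa(V)\leq d/2+1<d+1$.
\end{proof}

\begin{lemma}\label{rank}
Under the assumptions of Lemma \ref{multipliers}, the form $b_L$ has rank
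$\min(s_d-1,ns_k)$ at a generic point $(p,L)$ of $I_k$. If $ns_k\leq s_d-1$, the
projection of $I_k$ is dense in $P_N^*$.
\end{lemma}
\begin{proof}
Let $Z\subset P_N^*$ be the closure of this projection. For generic $L\in Z$ put
$t=\dim K_L\geq1$ and $w=\dim W_L$. The rank is $s_d-t=ns_k-w$. The fibre over $L$ of
the bundle defining $I_k$ is $K_L\cap\B$, a non-empty open subset of $K_L$. So by
(\ref{dimI}),
\begin{equation}\label{dimZ}
 \dim Z=s_d+s_N-ns_k-t=s_N-w .
\end{equation}
Both claims follow if we show that $t=1$ or $w=0$.

Suppose that $t\geq2$ and $w\geq1$. By (\ref{dimZ}), the annihilator $C_L\subset P_N$ of
the tangent space of $Z$ at $L$ has dimension $w$. By Proposition \ref{tangent}, each
$q\in K_L$ defines a map
$$
 W_L\to C_L,\qquad V\mapsto\dv(qV).
$$
This is a square matrix of size $w$ which depends linearly on $q$. Its determinant
vanishes on a non-empty subset of $\PP(K_L)$ of dimension at least $t-2$.

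Let $r(q)$ be the dimension of $\{V\in\V_k:\dv(qV)=0\}$, and let $D$ be the set of pairs
$([q],L)\in\PP(P_d)\times P_N^*$ with $r(q)\geq1$ and $L\in S_q^\perp$. We have just
proved that
$$
 \dim D\geq\dim Z+t-2=s_d+s_N-ns_k-2 .
$$
On the other hand, the $[q]$ with $r(q)=r\geq1$ form a set of dimension at most
$\dim\Sigma_k-r+1$, and each has $\dim S_q^\perp=s_N-ns_k+r$. By Lemma
\ref{multipliers},
$$
 \dim D\leq\dim\Sigma_k+1+s_N-ns_k\leq s_d+s_N-ns_k-3,
$$
a contradiction.
\end{proof}

Plane cubics and quartics have $k_0=d-1$ and need a separate argument.

\begin{lemma}\label{polygon}
If $n=2$, $d\in\{3,4\}$ and $k=d-1$, then $\dim K_L=1$ at some point $(p,L)$ of $I_k$.
\end{lemma}
\begin{proof}
Let $Q=\{\ell_1>0,\ldots,\ell_d>0\}$ be a triangle if $d=3$, and the quadrilateral with
vertices $(1,0)$, $(2,0)$, $(0,3)$, $(0,1)$ if $d=4$. No two of the lines $\ell_i=0$ are
parallel and no three are concurrent. Put $p=-\ell_1\cdots\ell_d$ and let $L$ be
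integration over $Q$. As $\log(-p)$ is strictly concave on $Q$, the polynomial
$p+\varepsilon$ belongs to a family with $X=Q$ for small $\varepsilon>0$. Letting
$\varepsilon\to0$ gives $(p,L)\in I_k$.

Let $q\in K_L$, so that $\int_{\partial Q}q\,V\cdot\nu\,d\sigma=0$ for all
$V\in\V_{d-1}$, where $\nu$ is the outer normal. Fix a side $j$. For $l\neq j$, let
$\tau_l$ be a vector along side $l$, and take
$$
 V=g\,\tau_l\prod_{i\neq j,l}\ell_i,\qquad g\in P_1 .
$$
Then $V\cdot\nu$ vanishes on all sides except side $j$. On that side, by Lagrange
interpolation, these normal components span the polynomials of degree at most $d-1$.
Parametrize the sides affinely by $[-1,1]$, following the orientation of $\partial Q$.
It follows that $q=a_j\Lambda_d$ on the $j$-th line, where $\Lambda_d$ is the Legendre
polynomial.

Continuity at the vertices gives $a_{j+1}=(-1)^da_j$ cyclically. For $d=3$ all $a_j$
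vanish. For $d=4$ they have a common value $a$. Evaluating $q(0,0)$ along the two axes
gives $a\Lambda_4(3)=a\Lambda_4(2)$, so $a=0$. In both cases $q$ vanishes on the $d$
lines, and $q\in\C p$.
\end{proof}

The last lemma does without (\ref{star}), at the price of a few more orders.

\begin{lemma}\label{four}
Let $k=k_0+4\leq d-2$ and $p\in\B$. Then $K_L=\C p$ for generic $L\in S_p^\perp$.
\end{lemma}
\begin{proof}
The ratio $s_{j+2}/s_j$ is strictly decreasing in $j$. Hence
$$
 ns_{k-2}\geq ns_{k_0}\frac{s_{d+2}}{s_d}\geq s_{d+2}-\frac{s_{d+2}}{s_d}>s_{d+2}-s_2 .
$$
The formula for $b_L$ also defines a form on $P_{d+2}\times\V_{k-2}$. Its first kernel
contains $gq$ for all $g\in P_2$ and $q\in K_L$. Taking $q=p$ shows that its rank is at
most $s_{d+2}-s_2$. So its second kernel contains a field $V\neq0$. Fix $q\in K_L$.
Proposition \ref{tangent}, with $Z=S_p^\perp$, gives
$$
 \dv(gqV)\in S_p\qquad\mbox{for all }g\in P_2 .
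$$
For $g=1$ we get $\dv(qV)=\dv(pU)$, where $U\in\V_{k-2}$ by Lemma \ref{stokes}(b). The
field $E=qV-pU$ is divergence free, so
$$
 E\cdot\nabla g=\dv(gqV)-\dv(pgU)\in S_p\qquad\mbox{for all }g\in P_2 .
$$
For $g=x_i$ this says $E_i=\sum_j\partial_j(pC_{ij})$, where $C_{ij}\in P_{k-1}$ by the
same lemma. For $g=x_ix_j$ it gives $p(C_{ij}+C_{ji})\in S_p$, because
$x_jE_i\equiv-pC_{ij}$ modulo $S_p$. By the second claim of Lemma \ref{stokes}(b), $S_p$
contains no non-zero multiple of $p$. So $C_{ij}=-C_{ji}$, and modulo $p$,
$$
 q\,V\cdot\nabla p\equiv E\cdot\nabla p\equiv\sum_{i,j}C_{ij}\,\partial_ip\,\partial_jp=0 .
$$
As $p$ is irreducible and does not divide $V\cdot\nabla p$, it divides $q$.
\end{proof}

\subsection{Conclusion}

It remains to combine the density statement with the rank computations.

\begin{theorem}\label{main}
Let $n\geq2$ and $d\geq3$, let $\U$ be a family, and define $k_0$, $N_0$ by
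(\ref{threshold}).
\begin{enumerate}
\item[(a)] Let $\K\subset\C$ be a countable field. For almost every $p\in\U$, no non-zero
scalar multiple of $p$ has all its coefficients algebraic over
$\K(m_\alpha(p):|\alpha|<N_0)$. In particular, every algebraic procedure using only
moments of order less than $N_0$ fails for almost every $p$.
\item[(b)] Suppose that $n=2$ or $d\geq3n^2$. Then the functions $m_\alpha$,
$|\alpha|<N_0$, on $\U$ are algebraically independent over $\C$. Moreover $p$ spans the
kernel of $M_{k_0}$ for all $p\in\U$ outside a proper analytic subset. Thus $N_0$ is the
least order from which an algebraic procedure recovers almost every $p$ up to a factor.
\item[(c)] For any $n\geq2$, if $k_0\leq d-6$, then $p$ spans the kernel of $M_{k_0+4}$
outside a proper analytic subset of $\U$. The least order then lies between $N_0$ and
$N_0+4$.
\end{enumerate}
\end{theorem}
\begin{proof}
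(a) Take $k=k_0-1$, so that $N=N_0-1$, $1\leq k\leq d-2$ and $ns_k\leq s_d-2$. Lemma
\ref{dense} and (\ref{dimI}) give $\dim Y_k\geq s_N+2$. This includes $(n,d)=(3,3)$, where
$k=1$ and $N=3$. So among the coefficients of $p$ and the moments of order at most $N$
there are $s_N+2$ algebraically independent functions on $\U$. Each non-zero polynomial
in them is a non-zero analytic function, and vanishes on a null set. There are countably
many polynomials over $\K$. Hence, for almost every $p$, the coefficients and these
moments generate a field of transcendence degree at least $s_N+2$ over $\K$. If the
coefficients of $cp$, $c\neq0$, were algebraic over the field generated by $\K$ and the
$s_N$ moments, this degree would be at most $s_N+1$.

(b) We first check (\ref{star}) for $k=k_0$ when $n\geq3$ and $d\geq3n^2$. We have
$$
 \Bigl(\frac{d+n}{k+n}\Bigr)^n\leq\frac{s_d}{s_k}\leq n+\frac14\leq\Bigl(\frac32\Bigr)^n,
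$$
so $k\geq(2d-n)/3\geq9n^2/5$. Since $ns_{k-1}<s_d$,
$$
 ns_k-s_{k-1}=ns_{k-1}\Bigl(1+\frac nk-\frac1n\Bigr)\leq s_d\Bigl(1-\frac4{9n}\Bigr),
$$
whereas $s_{d-1}=s_d\,d/(n+d)\geq s_d(1-1/(3n))$. The difference is at least
$s_d/(9n)\geq2$, which proves (\ref{star}). The left side of (\ref{star}) exceeds $s_k$
and increases with $k$. So $k_0\leq d-2$, and (\ref{star}) also holds for $k_0-1$.

In all the cases of (b), Lemmas \ref{dense} and \ref{rank} therefore apply with
$k=k_0-1$. They show that $\{L_p:p\in\U\}$ is Zariski dense in $P_{N_0-1}^*$, which is the
algebraic independence.

Now take $k=k_0$. If $n=2$ and $d\geq5$, then $k_0\leq d-2$, because
$2s_{d-2}=d(d-1)\geq s_d-1$. So Lemma \ref{rank} applies, except when $n=2$ and
$d\in\{3,4\}$, where Lemma \ref{polygon} applies. Either way, some minor of $b_L$ of size
$s_d-1$ does not vanish identically on $I_k$. Since $Y_k=I_k$ by Lemma \ref{dense}, the
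same minor of $M_k$ is a non-zero analytic function on $\U$. Off its zero set the kernel
is the line spanned by $p$.

(c) Here $d\geq8$, so Lemma \ref{dense} applies with $k=k_0+4$. Lemma \ref{four} provides
a non-zero minor of size $s_d-1$ on $I_k$, and we finish as in (b).
\end{proof}

If the assumption of (c) fails, then $N_0\geq2d-6$, and the order $2d$ suffices for convex
sets by \cite[Corollary 2.4]{LP}. For families of convex sets the least order therefore
lies between $N_0$ and $N_0+6$ for all $n\geq2$ and $d\geq3$. We have not proved that it
equals $N_0$ throughout the range $n\geq3$, $d<3n^2$.

\end{document}
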